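\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\packit}{\textsc{PackIt!}}
\newcommand{\solitairep}{Solitaire\packit}
\newcommand{\csproblem}[3]{
\begin{center}
\fbox{\begin{tabular}{lp{8.5cm}}
{\small PROBLEM:} & #1\\
{\small INPUT:} & #2\\
{\small OUTPUT:} & #3
\end{tabular}}
\end{center}}

\title{A Short Proof that Solitaire PackIt! is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game \packit, turn $t$ adds to a grid a rectangle whose area is $t$ or $t+1$. Garrison, Heule, and Subercaseaux proved that it is NP-complete to decide whether an arbitrary partially filled square grid can be completed perfectly from a given turn. We present a short proof of their theorem, starting from the same variant of 3-Partition. It combines a padding idea from graph burning with an area count that rules out area $t+1$ on all turns at once. The reduction uses one kind of gadget, and its correctness takes two paragraphs.
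\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Packing puzzles are often proved hard by turning the numbers of a 3-Partition instance into pieces and its target sums into holes, as in the analysis of Tetris~\cite{tetris}. The pen-and-paper game \packit, introduced by Garrison, Heule, and Subercaseaux~\cite{packit}, adds two obstacles to this plan. Its pieces are dictated by the rules, so most of them have nothing to do with the instance, and the player may choose between two areas for each piece. In this paper we show that the obvious way of removing the first obstacle also removes the second.

\subsection{Definition of \packit}
Each cell of an $n\times n$ grid is either \emph{empty} or \emph{filled}. On turn $t$ the player picks an axis-parallel rectangle consisting of $t$ or $t+1$ empty cells, and fills it. A turn on which $t+1$ cells are filled is an \emph{expansion turn}. A sequence of consecutive turns that leaves no cell empty is a \emph{perfect completion} of the grid. If it starts on turn $1$ from an entirely empty grid, it is a \emph{perfect game}.

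Deciding whether a given grid has a perfect completion from a given turn is NP-complete~\cite[Theorem~6]{packit}. The original proof, which is the only earlier one we know of, rescales the input by $4$ and builds three kinds of gadgets. One direction of its analysis has six cases. The other defines \emph{proper} turns by five clauses, and shows by an induction with four cases that all turns are proper.

We instead give each length that is absent from the input a hole of exactly that length. This padding comes from the hardness proof for graph burning by Bonato, Janssen, and Roshanbin~\cite[Theorem~6 and Corollary~14]{burning}, where the pieces are paths of odd order. Our observation is that in \packit\ the padding makes the number of empty cells triangular, so that no expansion turn can occur. The area count behind this step is the one that~\cite{packit} uses to study empty grids, and we prove it below.

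\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:arithmetic} contains the area count, and Section~\ref{sec:complexity} proves NP-completeness. The only external fact needed is the hardness of 3-Partition with distinct numbers, on which~\cite{packit} relies as well. The appendices are not used in this proof. Appendix~\ref{app:repeats} shows that ordinary 3-Partition would also suffice, and Appendix~\ref{app:empty} gives brief proofs of the results of~\cite{packit} on empty grids, one of which needs an extra hypothesis.

\section{Arithmetic Results}
\label{sec:arithmetic}

Let $T_k=1+2+\dots+k$. Since $T_k+k=T_{k+1}-1$, every positive integer can be written in exactly one way as $T_K+\gamma$ with $0\le\gamma\le K$.

\begin{lemma}
\label{lemma:area}
Suppose a grid has $T_K+\gamma$ empty cells, where $K\ge1$ and $0\le\gamma\le K$. Then every perfect completion from turn $1$ has exactly $K$ turns, of which exactly $\gamma$ are expansion turns.
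\end{lemma}

\begin{proof}
A completion with $k$ turns and $e$ expansion turns fills $T_k+e$ cells, and $0\le e\le k$. By uniqueness, $k=K$ and $e=\gamma$.
\end{proof}

Following~\cite{packit}, we call $\gamma$ the \emph{gap} of the grid. Our reduction produces grids of gap $0$.

\section{Complexity Results}
\label{sec:complexity}

We study the decision problem exactly as it is posed in~\cite{packit}. In particular, the filled cells are arbitrary, and need not come from $t-1$ earlier turns.

\medskip
\csproblem{\solitairep}{A partially filled $n\times n$ grid $G$, as a $0/1$ matrix, and a positive integer $t$ in binary.}{Whether $G$ has a perfect completion from turn $t$.}
\medskip

\begin{theorem}
\label{thm:main}
\solitairep\ is $\mathrm{NP}$-complete, and remains so when $t=1$.
\end{theorem}

We reduce from the following problem. Hulett, Will, and Woeginger~\cite{hww} proved that it is strongly NP-hard, so it is NP-hard with the input in unary.\footnote{The bounds $B/4<a<B/2$ are a standard normalization. One may assume that all numbers are less than $B$, then add $B$ to each of them and replace the target by $4B$.}

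\medskip
\csproblem{Distinct-3-Partition}{An integer $B$ and a set $\mathcal A$ of $3s$ distinct positive integers, all in unary, such that $\mathcal A$ has sum $sB$ and $B/4<a<B/2$ for every $a\in\mathcal A$.}{Whether $\mathcal A$ splits into $s$ triples of sum $B$.}
\medskip

An example shows the whole construction. For $\mathcal A=\{9,10,11,12,13,15\}$ and $B=35$, we leave two holes of length $35$, and one hole for each of the missing lengths $1,\dots,8,14$ (see Figure~\ref{fig:reduction}). This makes $120=T_{15}$ empty cells, so the player must use the areas $1,\dots,15$. The missing lengths turn out to be forced into their own holes, which leaves $\mathcal A$ to fill the two long ones.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.29cm,y=-0.29cm]
\fill[black!45] (0,0) rectangle (35,22);
\foreach \px/\py/\len in {0/0/9, 9/0/11, 20/0/15, 0/2/10, 10/2/12, 22/2/13}{
  \draw[fill=orange!50] (\px,\py) rectangle (\px+\len,\py+1);
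  \node at (\px+0.5*\len,\py+0.5) {\tiny \len};
}
\foreach \py/\len in {4/1, 6/2, 8/3, 10/4, 12/5, 14/6, 16/7, 18/8, 20/14}{
  \draw[fill=cyan!25] (0,\py) rectangle (\len,\py+1);
  \node at (0.5*\len,\py+0.5) {\tiny \len};
}
\end{tikzpicture}
\caption{A perfect completion of $G_{\mathcal A}$ for $\mathcal A=\{9,10,11,12,13,15\}$ and $B=35$. The gray cells are filled from the start, as are the $13$ rows not shown.}
\label{fig:reduction}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A perfect completion is a list of at most $n^2$ rectangles. In polynomial time we can check that they partition the empty cells and that the $i$-th has area $t+i-1$ or $t+i$. Hence the problem is in NP.

For hardness, take an instance $(\mathcal A,B)$ of Distinct-3-Partition, and set
\[
M=\max\mathcal A<B/2,\qquad \mathcal D=\{1,\dots,M\}\setminus\mathcal A.
\]
A \emph{slot} of length $\ell$ is a row whose first $\ell$ cells are empty and whose other cells are filled. Take $s$ \emph{long} slots of length $B$, and one \emph{short} slot of length $j$ for each $j\in\mathcal D$. There are $s+(M-3s)<B/2$ slots, so we can make them rows $1,3,5,\dots$ of a $B\times B$ grid $G_{\mathcal A}$ whose other rows are filled. As $B$ is given in unary, this takes polynomial time. It remains to prove the following.

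\begin{lemma}
\label{lemma:reduction}
The grid $G_{\mathcal A}$ has a perfect completion from turn $1$ if and only if $\mathcal A$ splits into $s$ triples of sum $B$.
\end{lemma}

\noindent($\impliedby$) Assign one triple to each long slot. On each turn $j=1,\dots,M$, play a $1\times j$ rectangle, as far left as possible, in the short slot of length $j$ if $j\in\mathcal D$, and in the slot of its triple if $j\in\mathcal A$. This fills every slot.

\smallskip
\noindent($\implies$) Fix a perfect completion. No two slots are adjacent, so each rectangle lies within one slot. The number of empty cells is
\[
sB+\sum_{j\in\mathcal D}j=\sum_{a\in\mathcal A}a+\sum_{j\in\mathcal D}j=T_M,
\]
so by Lemma~\ref{lemma:area} the rectangles have lengths $1,\dots,M$, each occurring once. We claim that every short slot holds the rectangle of its own length. Otherwise, let $j$ be the length of the shortest one that does not. This slot holds at least two rectangles, all shorter than $j$. Their lengths belong to $\mathcal A$, because the rectangles with lengths in $\mathcal D$ below $j$ lie in their own slots. Hence $j>B/4+B/4>M$, a contradiction. The long slots are therefore filled by exactly the lengths in $\mathcal A$, which splits $\mathcal A$ into $s$ sets of sum $B$. Each set is a triple, since $B/4<a<B/2$ for all $a\in\mathcal A$. This proves the lemma and the theorem.
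\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have reproved the NP-completeness of \solitairep\ with one kind of gadget and one area count. The proof also shows that the choice between areas $t$ and $t+1$ is not needed for hardness, since no perfect completion of $G_{\mathcal A}$ contains an expansion turn. It does not answer the following questions raised in~\cite{packit}.
\begin{enumerate}
\item Is the problem still NP-hard on positions that arise from the empty grid after $t-1$ turns?
\item Is the two-player game, in which the first player unable to move loses, PSPACE-complete?
\end{enumerate}

\appendix

\section{Allowing Repeated Numbers}
\label{app:repeats}

The result of~\cite{hww} is a convenience. At the cost of a few more lines, we can start from ordinary 3-Partition, which is the same problem for a list $a_1,\dots,a_q$ of $q=3s$ numbers that may repeat, and which is strongly NP-hard~\cite[Problem SP15]{gj}. We tag the numbers to make them distinct, and let expansion turns compensate for the tags.

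\begin{proof}[Second proof of hardness in Theorem~\ref{thm:main}]
Put $N=4q^3$, $x_i=Na_i+i$, and $M=\max_i x_i$. The $x_i$ are distinct and exceed $q^2$. Split $\{1,\dots,q^2\}$ into sets $F_1,\dots,F_s$ of size $3q$, and let $f_b\le 3q^3$ be the sum of $F_b$. For $b=1,\dots,s$, take a long slot of length
\[
NB+f_b+3q<N(B+1).
\]
Take also a short slot of each length in $\mathcal D=\{q^2+1,\dots,M\}\setminus\{x_1,\dots,x_q\}$. Lay the slots in alternate rows of an otherwise filled square grid of polynomial size, and start from turn $1$.

Suppose there is a 3-partition, and let $\{i,j,k\}$ be the indices of its $b$-th triple. Play the turns $x_i,x_j,x_k$ and the turns in $F_b$ in the $b$-th long slot, expanding exactly $3q-(i+j+k)$ of those in $F_b$. Play each turn in $\mathcal D$ in its own short slot. This fills every slot.

Conversely, fix a perfect completion. The number of empty cells is $T_M+q^2-T_q\ge T_M$, so by Lemma~\ref{lemma:area} there are at least $M$ turns. Keep the first $M$ rectangles and trim the $j$-th to length $j$. Now use the exchange argument of~\cite{burning}: for each $j\in\mathcal D$ in succession, if rectangle $j$ is not in the short slot of length $j$, swap it with the contents of that slot. Those contents have total length at most $j$, so they fit, and the short slots treated earlier are undisturbed. At the end all the rectangles $x_i$ lie in long slots. A long slot is shorter than $N(B+1)$, so the numbers $a_i$ it receives have sum at most $B$. These $s$ sums add up to $sB$, so each equals $B$, and each has three terms because $B/4<a_i<B/2$.
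\end{proof}

\section{Perfect Games on Empty Grids}
\label{app:empty}

Lemma~\ref{lemma:area} also leads quickly to the arithmetic results in~\cite[Theorems~1--5]{packit}. For the first two statements below we condense the arguments given there. For the third we use a different construction.

\begin{proposition}[Small and large gaps]
\label{prop:gaps}
Let $m\le n$ and $mn=T_K+\gamma$ with $0\le\gamma\le K$. Let $P$ be the set of primes $p$ with $n<p\le K$. Let $\varepsilon=1$ if $K+1$ is a prime larger than $n$, and $\varepsilon=0$ otherwise. If the $m\times n$ grid has a perfect game, then $|P|\le\gamma\le K-|P|-\varepsilon$.
\end{proposition}

\begin{proof}
No rectangle of prime area $p>n$ fits in the grid. So if $p\le K$, turn $p$ is among the $\gamma$ expansion turns of Lemma~\ref{lemma:area}, and if $p\le K+1$, turn $p-1$ is among the other $K-\gamma$ turns.
\end{proof}

The condition $K+1>n$ in the definition of $\varepsilon$ is absent from~\cite[Theorem~2]{packit}. It always holds for square grids, but the $1\times2$ grid shows that it is needed in general.

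\begin{corollary}
For each $c\ge0$, only finitely many empty square grids of gap $c$ have a perfect game. Infinitely many square grids have no perfect game.
\end{corollary}

\begin{proof}
For $m=n$ we have $K/n\to\sqrt2$, so $|P|\to\infty$ by the prime number theorem, and Proposition~\ref{prop:gaps} gives the first claim. The second is the case $c=0$: infinitely many squares are triangular, because $T_1=1$ and $T_{4k(k+1)}=4(2k+1)^2T_k$.
\end{proof}

The last statement is proved in~\cite[Theorem~5]{packit} for $L=n^2/2$ with $n$ even.

\begin{proposition}
For every $L\ge1$, the $2\times L$ grid has a perfect game.
\end{proposition}

\begin{proof}
We use induction on $L$. For $L=1$, play one domino. For $L=2,\dots,7$, divide the two rows as follows, and play the pieces from shortest to longest:
\[
(2\mid 2),\ \ (1,2\mid 3),\ \ (1,3\mid 4),\ \ (1,4\mid 2,3),\ \ (1,5\mid 2,4),\ \ (2,5\mid 3,4).
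\]
For $L\ge8$, write $2L=T_K+\gamma$ with $0\le\gamma\le K$, and let $e=\min(2,\lfloor\gamma/2\rfloor)$. Then $K\ge5$ and $0\le\gamma-2e\le K-4$. Reserve the right end of one row for turns $K-3$ and $K$, and that of the other for turns $K-2$ and $K-1$, with $e$ expansion turns in each row. This covers exactly the last $2K-3+e$ columns. What remains is a shorter two-row grid with $T_{K-4}+(\gamma-2e)$ cells. By induction it has a perfect game, which by Lemma~\ref{lemma:area} uses exactly the turns $1,\dots,K-4$.
\end{proof}

\end{document}
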